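\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{{\mathbb{I}}}
\newcommand{\ep}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\LL}{{\mathcal{L}}}
\newcommand{\GG}{{\mathcal{G}}}

\title{A dimension-free Poincar\'e inequality beyond monotone couplings: matroids and strongly Rayleigh measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

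\maketitle

\noindent{\bf Abstract} A count with a monotone size-bias coupling is known to satisfy the Poincar\'e inequality of the Poisson distribution with the same mean. We prove a multivariate inequality of this kind, with no dependence on the dimension and no monotone coupling. Let $X$ be a vector of Bernoulli variables such that both $X$ and its complement have generating polynomials that are log-concave on the positive orthant. Then every function $F$ satisfies $\Var F(X)\leq C\sum_i\ep X_i\,\ep[D_iF(X)^2]$, where $D_iF$ is the change caused by setting coordinate $i$ to one and $C$ is an absolute constant. This is a discrete statement of Kannan--Lov\'asz--Simonovits type. It covers strongly Rayleigh measures (with $C=16$), weighted bases of arbitrary matroids, and random-cluster measures with $0<q\leq1$. For all these models we deduce a dimension-free bound on the maximal correlation that survives contamination with Poisson noise. We also show that, for any matroid of rank $k$ with at least two bases, the exchange walk that inserts elements in proportion to their marginal probabilities has spectral gap of order $1/k$, whatever the size of the ground set.

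\vspace{12pt}

\section{Introduction}

A Poisson random variable $W$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:one}
\Var f(W)\leq \ep W\;\ep[\Delta f(W)^2]\,,
\end{equation}
where $\Delta f(x)=f(x+1)-f(x)$; see Klaassen \cite{k85}. Negative dependence leads to the same inequality for many other counts. Daly and Johnson \cite{dj13} proved (\ref{eq:one}) whenever the size-biased version of $W$ satisfies $W^*\leq_{st}W+1$. This holds when $W$ is a sum of negatively related Bernoulli variables $X_1,\ldots,X_n$, meaning that conditioning on $X_i=1$ makes the other variables stochastically smaller. In \cite{dj18} they allowed the ordering to hold only with probability $p$, at the price of a constant involving $p$ and the failure rate of $W$. They also studied Poisson approximation for counts contaminated with noise.

These results concern functions of the total count. It is natural to ask for the corresponding statement about arbitrary functions of $X=(X_1,\ldots,X_n)$. Write $\lambda_i=\ep X_i$, let $e_i$ be the $i$th unit vector, and for $F:\{0,1\}^n\to\mathbb{R}$ put $D_iF(x)=F(x\vee e_i)-F(x)$. Let $R_X$ be the smallest constant such that
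\begin{equation}\label{eq:multi}
\Var F(X)\leq R_X\sum_{i=1}^n\lambda_i\,\ep[D_iF(X)^2]
\end{equation}
for all $F$. As in (\ref{eq:one}), the weights are simply first moments. For independent variables $R_X\leq1$. Negative relation, however, gives no bound on $R_X$ that is uniform in $n$ (Example \ref{eg:nr} below), so a different kind of hypothesis is required.

Several multivariate Poincar\'e inequalities are known under negative dependence or log-concavity of the generating polynomial; see \cite{alov24,cgm21,hs23} and, more recently, \cite{cw26}. They correspond to dynamics in which site $i$ may be filled at a rate far larger than $\lambda_i$, and they do not give (\ref{eq:multi}). Filling sites at the rates $\lambda_i$ is what Anari and Derezi\'nski \cite{ad20} call putting a measure in isotropic position. They used it to reduce the sampling of bases of a rank $k$ matroid to problems on ground sets of size of order $k^2$. The closest earlier work is that of Anari, Liu and Vuong \cite{alv22}, who reached order $k$, with logarithmic losses, for strongly Rayleigh measures. They also stressed the analogy with the Kannan--Lov\'asz--Simonovits (KLS) problem \cite{kls95}, which asks whether linear functions determine the Poincar\'e constant of a log-concave density. Their proof uses negative correlation, which fails for general matroids.

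Our aim here is to prove (\ref{eq:multi}) with an absolute constant, with no logarithmic loss and no assumption on the signs of correlations. We assume that the generating polynomials of $X$ and of $\one-X$ are log-concave on the positive orthant. This is a condition on the first two moments of $X$ under external fields.

The proof first bounds all derivatives of tilted means, and then feeds these bounds into an iterated Bochner inequality for curl-free symmetric tensor fields. This plan is not ours: we follow, as we recall it, the strategy of recent preprints on the continuous KLS problem by Song and Zhang, by Bizeul, Klartag and Lehec, and by Balasubramanian and Kasiviswanathan \cite{kls26}. We use no statement from those works. Letting an external field evolve at random goes back to Eldan \cite{e13} and Chen and Eldan \cite{ce22}, and discrete Bochner identities to \cite{bcdp06}. The ingredients needed in our setting are a jump process for the field, whose jump size is tuned to the order of the derivative, and the observation that log-concavity of the \emph{complement} supplies the curvature for (\ref{eq:multi}).

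The rest of the paper is organised as follows. Section \ref{sec:main} gives the Poincar\'e inequality (Theorem \ref{thm:main}), with a better constant under a relaxed monotonicity condition in the spirit of \cite{dj18}, and applies it to contamination with noise. Section \ref{sec:app} treats strongly Rayleigh measures, matroids and sampling. The two lemmas on which the theorem rests are proved in Sections \ref{sec:tilt} and \ref{sec:boch} and in Appendix \ref{sec:mono}.

\section{Poincar\'e inequality results}\label{sec:main}

Throughout, $X$ takes values in $\{0,1\}^n$. We discard coordinates that vanish almost surely, so that every $\lambda_i>0$. For $I=(i_1,\ldots,i_d)\in\{1,\ldots,n\}^d$ we write $\partial_I=\partial_{i_1}\cdots\partial_{i_d}$ and $\lambda_I=\lambda_{i_1}\cdots\lambda_{i_d}$, and similarly for other vectors. For $f$ defined on $(\mathbb{Z}^+)^n$, where $\mathbb{Z}^+=\{0,1,\ldots\}$, we write $\Delta_if(x)=f(x+e_i)-f(x)$.

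\subsection{A dimension-free Poincar\'e inequality}

Let $g(z)=\ep\prod_iz_i^{X_i}$ be the generating polynomial of $X$. For an external field $z\in(0,\infty)^n$, define the tilted law
$$
\pr_z(X=x)=\frac{\pr(X=x)\prod_iz_i^{x_i}}{g(z)}\,.
$$
\begin{definition}
We say that $X$ is doubly log-concave if, for all $z\in(0,\infty)^n$ and $a\in\mathbb{R}^n$,
\begin{align}
\Var_z\Big(\sum_ia_iX_i\Big)&\leq\sum_ia_i^2\,\ep_zX_i\,,\label{eq:lc}\\
\Var_z\Big(\sum_ia_iX_i\Big)&\leq\sum_ia_i^2\,(1-\ep_zX_i)\,.\label{eq:dlc}
\end{align}
\end{definition}
The name is explained by the identity
\begin{equation}\label{eq:hess}
z_iz_j\,\partial_i\partial_j\log g(z)=\Cov_z(X_i,X_j)-\II(i=j)\,\ep_zX_i\,.
\end{equation}
Thus (\ref{eq:lc}) says that $\log g$ is concave on $(0,\infty)^n$, and (\ref{eq:dlc}) says the same of the generating polynomial of $\one-X$.

We will also consider an optional monotonicity condition. Let $U$ be obtained from $X$ by changing each one to a zero independently with probability $1/2$. For $p\in(0,1]$, the condition is that
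\begin{equation}\label{eq:mono}
p\,\pr(X_i=1\mid U=u)\leq\lambda_i\qquad\mbox{whenever }\pr(U=u)>0\mbox{ and }u_i=0\,.
\end{equation}
When $p=1$, this says that seeing a random half of the points never makes another site more likely to be occupied.

For $h:\{0,1\}^n\to\mathbb{R}$ and $d\geq1$, we measure the $d$th Taylor coefficient of the tilted mean by
$$
\beta_d(h)=\sum_{I\in\{1,\ldots,n\}^d}\frac{1}{\lambda_I}\left(\frac{1}{d!}\,\partial_I\,\ep_zh(X)\Big|_{z=\one}\right)^2.
$$
\begin{lemma}\label{lem:tilt}
Suppose that $X$ satisfies (\ref{eq:lc}), and let $\ep[h(X)^2]\leq1$.
\begin{enumerate}
\item[(i)] For all $d\geq1$, $\beta_d(h)\leq150^{2d}$.
\item[(ii)] If (\ref{eq:mono}) also holds, then $\beta_d(h)\leq(4/p)^d$ for all $d\geq1$.
\end{enumerate}
\end{lemma}
\begin{lemma}\label{lem:crit}
Suppose that $X$ satisfies (\ref{eq:dlc}). Let $K\geq1$ be such that $\beta_d(h)\leq K^d$ for all $d\geq1$ and all $h$ with $\ep[h(X)^2]\leq1$. Then $R_X\leq4K$.
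\end{lemma}
Lemma \ref{lem:tilt} is proved in Section \ref{sec:tilt} and Appendix \ref{sec:mono}, and Lemma \ref{lem:crit} in Section \ref{sec:boch}. Together they give our main result.
\begin{theorem}\label{thm:main}
Let $X$ be doubly log-concave.
\begin{enumerate}
\item[(i)] For every $F:\{0,1\}^n\to\mathbb{R}$,
$$
\Var F(X)\leq10^5\sum_{i=1}^n\ep X_i\;\ep\big[(F(X\vee e_i)-F(X))^2\big]\,.
$$
\item[(ii)] If (\ref{eq:mono}) also holds, then $10^5$ may be replaced by $16/p$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tilt}, we may apply Lemma \ref{lem:crit} with $K=150^2$ for (i), and with $K=4/p$ for (ii).
\end{proof}
In particular, (\ref{eq:one}) holds up to a constant for any number of counts at once.
\begin{corollary}
Let $X$ be doubly log-concave, and let $W=(W_1,\ldots,W_r)$ list the sums of the $X_i$ over $r$ disjoint sets of indices. Then for every $f:(\mathbb{Z}^+)^r\to\mathbb{R}$,
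$$
\Var f(W)\leq10^5\sum_{j=1}^r\ep W_j\;\ep[\Delta_jf(W)^2]\,.
$$
\end{corollary}
\begin{proof}
Take $F(X)=f(W)$. Then $D_iF(X)=(1-X_i)\Delta_jf(W)$ if $i$ is in the $j$th set, and $D_iF=0$ if $i$ is in none of the sets.
\end{proof}
\begin{remark}
We have not tried to optimise the constants, but no constant below $2$ is possible. Let $X$ be uniform on $\{e_1,\ldots,e_n\}$, which is a random basis of a rank one matroid. If $F(e_i)=a_i$ and $F(e_i+e_j)=(a_i+a_j)/2$, the sum in (\ref{eq:multi}) equals $\frac12\Var F(X)$. We do not know whether (\ref{eq:lc}) alone gives an absolute bound on $R_X$.
\end{remark}
\begin{example}\label{eg:nr}
Let $n=2m$. With probability $1/2$, let the $X_i$ be independent fair bits. Otherwise, let the $X_{2j-1}$ be independent fair bits and put $X_{2j}=1-X_{2j-1}$. Both laws are negatively related and they have the same marginals, so their mixture is negatively related. Its covariance matrix has largest eigenvalue $3/8$, so (\ref{eq:lc}) and (\ref{eq:dlc}) hold at $z=\one$. Now let $F$ count the $j$ with $X_{2j}=X_{2j-1}$. Then $\Var F(X)\geq m^2/16$, while the sum in (\ref{eq:multi}) equals $m/2$. Hence $R_X\geq m/8$. Negative relation is therefore not enough, even together with our two inequalities in the absence of a field.
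\end{example}

\subsection{Contamination with Poisson noise}\label{sec:noise}

Let $Y_t=X+Z_t$, where $Z_t$ is independent of $X$ and has independent $\mbox{Po}(t\lambda_i)$ coordinates. The next result shows that noise of the same intensity as $X$ hides a fixed proportion of the variance of every function of $X$.
\begin{theorem}\label{thm:noise}
Let $X$ be doubly log-concave, and let $C$ be a constant given by Theorem \ref{thm:main}. For all $t>0$ and all $h:\{0,1\}^n\to\mathbb{R}$,
$$
\Var\big(\ep[h(X)\mid Y_t]\big)\leq\frac{C}{C+t}\,\Var h(X)\,.
$$
\end{theorem}
\begin{proof}
For bounded $f$, write $\Var f(Y_t)=\ep\Var(f(Y_t)\mid X)+\Var\ep[f(Y_t)\mid X]$. Apply the tensorised form of (\ref{eq:one}) to the first term. Apply Theorem \ref{thm:main}, the bound $|D_i\,\cdot|\leq|\Delta_i\,\cdot|$ and Jensen's inequality to the second. This gives
\begin{equation}\label{eq:conv}
\Var f(Y_t)\leq(t+C)\sum_i\lambda_i\,\ep[\Delta_if(Y_t)^2]\,.
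\end{equation}
We now argue as is usual for Gaussian noise; see, for example, \cite{ccsw22}. Assume that $\ep h(X)=0$. Let $\nu_t$ be the mass function of $Y_t$, whose support is the same increasing set for all $t>0$. On this set let $f_t(y)=\ep[h(X)\mid Y_t=y]$, which is bounded uniformly in $t$ and $y$. Both $\nu_t$ and $f_t\nu_t$ solve the equation $\dot\psi(y)=\sum_i\lambda_i\{\psi(y-e_i)-\psi(y)\}$. Differentiating $\sum_y(f_t\nu_t)^2/\nu_t$ term by term therefore gives
$$
\frac{d}{dt}\,\ep[f_t(Y_t)^2]=-\sum_i\lambda_i\,\ep[\Delta_if_t(Y_t)^2]\leq-\frac{\ep[f_t(Y_t)^2]}{C+t}\,,
$$
by (\ref{eq:conv}). Integrate from $s$ to $t$, use $\ep[f_s(Y_s)^2]\leq\Var h(X)$, and let $s\downarrow0$.
\end{proof}
The order in $t$ cannot be improved. If $h(X)=X_i$ and $\lambda_i<1$, the best linear predictor already explains a proportion $(1-\lambda_i)/(1-\lambda_i+t)$ of the variance.

\section{Applications}\label{sec:app}

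In this section we identify $X$ with the set $\{i:X_i=1\}$ where convenient.

\subsection{Strongly Rayleigh measures}

Recall that $X$ is strongly Rayleigh if $g(z)\neq0$ whenever every $z_i$ has positive imaginary part. Examples include simple random samples, weighted spanning trees and determinantal measures with Hermitian kernels. The class is closed under external fields and complements, and its generating polynomials are log-concave on the positive orthant \cite{bbl09,bh20}. Borcea, Br\"and\'en and Liggett \cite{bbl09} also show that a strongly Rayleigh vector is negatively associated, and can be extended by further coordinates to a strongly Rayleigh vector with constant sum.
\begin{proposition}
If $X$ is strongly Rayleigh, then $R_X\leq16$.
\end{proposition}
\begin{proof}
By the facts above, $X$ is doubly log-concave, so it suffices to check (\ref{eq:mono}) with $p=1$. Negative association of the tilted law gives, for $u_i=0$,
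$$
\pr(X_i=1\mid U=u)=\pr_{\one/2}(X_i=1\mid X\geq u)\leq\ep_{\one/2}X_i\,.
$$
Under any field, $X_i$ is negatively correlated with the extra coordinates of the constant-sum extension, so $\Cov_z(X_i,\sum_jX_j)\geq0$. Hence $\ep_{s\one}X_i$ is non-decreasing in $s$, and $\ep_{\one/2}X_i\leq\lambda_i$.
\end{proof}

\subsection{Matroids and the random-cluster model}

Consider a matroid on $\{1,\ldots,n\}$ with rank function $\rk$, and positive weights $w_i$. A weighted random basis takes each basis $S$ with probability proportional to $\prod_{i\in S}w_i$. Weighted random independent sets and spanning sets are defined in the same way; for a connected graph, these are random forests and connected spanning subgraphs. The random-cluster measure gives every set $S$ probability proportional to $q^{-\rk(S)}\prod_{i\in S}w_i$.

Br\"and\'en and Huh \cite{bh20} prove that, for $0<q\leq1$, the polynomial
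$$
\sum_Sq^{-\rk(S)}z_0^{n-|S|}\prod_{i\in S}z_i
$$
is Lorentzian, and hence log-concave on the positive orthant. Log-concavity for bases is due to Anari, Oveis Gharan and Vinzant \cite{aov21}.
\begin{proposition}\label{prop:mat}
For any matroid, let $X$ be a weighted random basis, independent set or spanning set, or have a random-cluster distribution with $0<q\leq1$. Then $X$ is doubly log-concave, and so $R_X\leq10^5$.
\end{proposition}
\begin{proof}
For the random-cluster measure, (\ref{eq:lc}) follows on putting $z_0=1$. The dual matroid has rank function $\rk^*(S^c)=|S^c|+\rk(S)-\rk(\{1,\ldots,n\})$. So $\one-X$ has a random-cluster distribution on the dual matroid, with the same $q$ and different weights, and (\ref{eq:dlc}) follows. The remaining three laws are the limits as $q\to0$ with weights $\sqrt{q}\,w_i$, $qw_i$ and $w_i$ respectively. Both inequalities pass to the limit.
\end{proof}
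Two elements of a uniformly random basis can be positively correlated \cite{sw75}. Proposition \ref{prop:mat} thus includes vectors that are not negatively related.

\subsection{Application to sampling}

Suppose that $X$ always has exactly $k$ elements, and write $\mu$ for its law. Let $\pi_i\geq\lambda_i$ be upper estimates for the marginals, and put $\Pi=\sum_i\pi_i$. The up-down walk moves from $S$ as follows.
\begin{itemize}
\item Choose $i$ with probability $\pi_i/\Pi$, and let $T=S\cup\{i\}$.
\item If $T=S$, stay at $S$. Otherwise move to $T\setminus\{j\}$, choosing $j\in T$ with probability proportional to $\pi_j\,\mu(T\setminus\{j\})$.
\end{itemize}
\begin{proposition}\label{prop:walk}
Let $X$ be doubly log-concave and non-constant, with exactly $k$ elements, and let $C$ be a constant given by Theorem \ref{thm:main}. The up-down walk is reversible for $\mu$ and has spectral gap at least $1/(C\Pi)$. If $\pi_i=\lambda_i$ for all $i$, the gap lies between $1/(Ck)$ and $1/k$.
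\end{proposition}
\begin{proof}
Start from $S\sim\mu$. The next state $S'$ is a conditionally independent copy of $S$ given $T$, so the walk is reversible. Given $F$ on the support of $\mu$, extend it by $F(T)=\ep[F(S)\mid T]$, and arbitrarily elsewhere. Then
$$
\tfrac12\,\ep[(F(S)-F(S'))^2]=\ep[(F(T)-F(S))^2]=\frac1\Pi\sum_i\pi_i\,\ep[D_iF(X)^2]\geq\frac{\Var F(X)}{C\Pi}\,.
$$
If $\pi=\lambda$ then $\Pi=k$. Choose $i$ with $\lambda_i<1$ and take $F=X_i$. The left-hand side is then $\pr(i\notin S,\,i\in S')\leq(1-\lambda_i)\lambda_i/k=\Var(X_i)/k$.
\end{proof}
\begin{example}
Let $X$ be a uniformly random basis of a matroid whose elements all have the same marginal $k/n$, and take $\pi=\lambda$. The walk inserts a uniformly random element and, if this creates a circuit, deletes a uniformly random element of that circuit. The theorem of \cite{alov24}, applied to the dual matroid, bounds its relaxation time by $n$. Proposition \ref{prop:walk} shows that the correct order is $k$.
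\end{example}
\begin{remark}
Given $Y_t=y$, the vector $X$ has law $\pr_z$ with $z_i=y_i/(t\lambda_i)$, which involves at most $(1+t)k$ sites on average. By Theorem \ref{thm:noise}, the chain that alternately adds noise and resamples $X$ has spectral gap at least $t/(C+t)$. For every matroid, then, intermediate ground sets of size of order $k$ give a bounded relaxation time. We emphasise that these are bounds on relaxation times; we do not extend to matroids the mixing time bounds of \cite{alv22}.
\end{remark}

\section{Derivatives of tilted means}\label{sec:tilt}

We now prove Lemma \ref{lem:tilt}(i). Fix $n$. Let $\mathcal{P}$ be the set of multi-affine polynomials in $n$ variables that have non-negative coefficients, depend on every variable, and are log-concave on $(0,\infty)^n$. Each $g\in\mathcal{P}$ defines tilted laws $\pr_z$ satisfying (\ref{eq:lc}). Write
$$
\rho_i(z)=\partial_i\log g(z)=\frac{\ep_zX_i}{z_i}\in(0,1/z_i]\,,\qquad\kappa_{iy}=-\frac{\partial_y\rho_i}{\rho_i\rho_y}\,.
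$$
The matrix $\kappa$ is positive semi-definite. It has unit diagonal because $g$ is multi-affine, so $|\kappa_{iy}|\leq1$.

At a given point $z$, we define the norm of a homogeneous polynomial $P(w)=\sum_IP_Iw_I$, written with symmetric coefficients, by $\|P\|^2=\sum_IP_I^2/\rho_I$. Symmetrisation is an orthogonal projection, so for $P$ of degree $j$ and any homogeneous $Q$,
\begin{equation}\label{eq:norm}
\|PQ\|\leq\|P\|\,\|Q\|\,,\qquad\sum_y\rho_y^{-1}\|\partial_yP\|^2=j^2\|P\|^2\,.
\end{equation}
Further, suppose that $\|\sum_ya_yP_y\|^2\leq\Lambda^2\sum_y\rho_ya_y^2$ for all real $a$. Applying this to each coefficient of polynomials $Q_y$ of a common degree, and then symmetrising, we get
\begin{equation}\label{eq:op}
\Big\|\sum_yP_yQ_y\Big\|^2\leq\Lambda^2\sum_y\rho_y\|Q_y\|^2\,.
\end{equation}

For a smooth function $\phi$, let $N_j(\phi)$ be the function of $z$ giving the norm of the degree $j$ part of the Taylor series of $w\mapsto\phi(z+w)$. We call $(\phi,V)$ a \emph{pair} if it has one of the following forms:
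\begin{itemize}
\item[(a)] $\phi=\ep_zh(X)$ and $V=\ep_z[h(X)^2]$, for some function $h$;
\item[(b)] $\phi=\sum_ya_y\rho_y$ and $V=\sum_ya_y^2\rho_y$, for some $a\in\mathbb{R}^n$;
\item[(c)] $\phi=\rho_y$ and $V=\rho_y^2$, for some index $y$.
\end{itemize}
In each case $g\phi$ is multi-affine. Lemma \ref{lem:tilt}(i) follows from case (a) of the next result at $z=\one$. The other two cases are needed to close the induction.
\begin{proposition}\label{prop:tilt}
Let $A=150$. For every $g\in\mathcal{P}$, every pair $(\phi,V)$ and every $d\geq1$,
$$
N_d(\phi)^2\leq A^{2(d-1)}V\qquad\mbox{on }[1,\infty)^n\,.
$$
\end{proposition}
\begin{proof}
\emph{Step 1: the case $d=1$.} In case (a), put $a_i=\Cov_z(h,X_i)/\ep_zX_i$ and $s=\sum_ia_i^2\,\ep_zX_i$. Since $z_i\geq1$, we have $N_1(\phi)^2\leq s$. By (\ref{eq:lc}), $s=\Cov_z(h,\sum_ia_iX_i)\leq\sqrt{Vs}$, so $s\leq V$.

By (\ref{eq:hess}), the matrix $G=(\sqrt{\rho_i\rho_y}\,\kappa_{iy})$ has eigenvalues in $[0,1]$ when $z\in[1,\infty)^n$. In case (b), $N_1(\phi)$ is the length of the image of $(a_y\sqrt{\rho_y})$ under $G$, which is at most $\sqrt V$. In case (c), $N_1(\phi)^2=\rho_y(G^2)_{yy}\leq\rho_yG_{yy}=V$.

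\medskip\noindent
\emph{Step 2: setting up the induction.} Assume the result up to order $d$, and let $m=d+1$. Let $M$ be the smallest constant such that $N_m(\phi)^2\leq M^2V$ on $[1,\infty)^n$ for all $g\in\mathcal{P}$ and all pairs.

We first check that $M<\infty$. For a set $J$ of distinct indices, log-concavity gives
$$
\frac{\partial_Jg(z)}{\rho_J}\leq g\Big(z+\sum_{i\in J}\frac{e_i}{\rho_i}\Big)\leq e^{|J|}g(z)\,,
$$
while derivatives of $g$ with a repeated index vanish. In case (a), the Cauchy--Schwarz inequality gives $|\partial_J(g\phi)/g|\leq(V\partial_Jg/g)^{1/2}$. Since $\rho_i\leq1$, the quotient rule now yields $|\partial_I\phi|\leq c_m\sqrt{V\rho_I}$ for $I$ of length $m$, where $c_m$ depends only on $m$. In the same way $|\partial_I\rho_y|\leq c_m\rho_y\rho_I$. This deals with (c), and also with (b), where $\sum_y|a_y|\rho_y\leq\sqrt{nV}$. Hence $M<\infty$.

Put $\alpha_j=A^{j-1}$ for $1\leq j\leq d$, and $\alpha_m=\max(M,A^d)$. Let $b=1-1/(80m)$ and $\Omega=[b,\infty)^n$. Applying our bounds to the polynomial $z\mapsto g(bz)$, which is in $\mathcal{P}$, extends them to $\Omega$ at the cost of a factor $b^{-j}$ in cases (a) and (c), and $b^{-j-1}$ in case (b). Since $b^{m+1}\geq1/2$, every pair satisfies
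\begin{equation}\label{eq:ind}
N_j(\phi)^2\leq2\alpha_j^2V\qquad\mbox{on }\Omega,\mbox{ for }1\leq j\leq m\,.
\end{equation}
In particular $\sum_y\rho_y\kappa_{iy}^2=N_1(\rho_i)^2/\rho_i^2\leq2$ on $\Omega$. From now on we fix $g$ and a pair, and write $N_j=N_j(\phi)$.

\medskip\noindent
\emph{Step 3: a random external field.} Let $\delta=1/m$ and $r_y=(1+\delta)\rho_y/\delta^2$. Let $(\zeta_t)$ be the Markov process with generator
$$
\LL\Psi(z)=\sum_y\left\{r_y(z)\left[\Psi\Big(z+\frac{\delta e_y}{\rho_y(z)}\Big)-\Psi(z)\right]-\frac1\delta\,\partial_y\Psi(z)\right\},
$$
started from an arbitrary point $\zeta_0\in[1,\infty)^n$. Its jumps are upwards, so it stays in $\Omega$ until time $T=1/(80m^2)$. The jump rates are bounded on $\Omega$. Dynkin's formula therefore applies up to time $T$ to smooth functions that are bounded on $\Omega$, and these include $V$, $N_d^2$ and $N_m^2$.

If $g\psi$ is multi-affine, then direct calculation gives
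\begin{equation}\label{eq:mob}
\psi(z+te_y)-\psi(z)=\frac{t\,\partial_y\psi(z)}{1+t\rho_y(z)}\,.
\end{equation}
Hence $\LL\psi=0$ and $\LL(\psi^2)=N_1(\psi)^2/(1+\delta)$. It follows that $\LL V=0$ in cases (a) and (b), and $\LL V\leq2V$ in case (c). Writing $V_0=V(\zeta_0)$, we have in all cases
\begin{equation}\label{eq:V}
\ep V(\zeta_t)\leq2V_0\,,\qquad0\leq t\leq T\,.
\end{equation}

\medskip\noindent
\emph{Step 4: jumps and drift of the Taylor coefficients.} Fix $z\in\Omega$, and consider the following power series in $w$:
$$
\Phi(w)=\phi(z+w)\,,\qquad\ell_y(w)=\frac{\rho_y(z+w)}{\rho_y(z)}\,,\qquad\xi_y(w)=\frac{\phi(z+\delta e_y/\rho_y(z)+w)-\phi(z+w)}{\delta}\,.
$$
An additional subscript $j$ denotes the part of degree $j$. Let $x_j^2=\sum_y\rho_y\|\xi_{y,j}\|^2$. By (\ref{eq:mob}), applied at $z+w$,
\begin{equation}\label{eq:xi}
\partial_y\Phi=\rho_y\,(1+\delta\ell_y)\,\xi_y\,.
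\end{equation}
Here $\ell_{y,0}=1$, and $\|\ell_{y,l}\|\leq\sqrt2A^{l-1}$ for $1\leq l\leq d$ by case (c) of (\ref{eq:ind}). Taking the degree $j$ part of (\ref{eq:xi}) and using (\ref{eq:norm}), we obtain
\begin{equation}\label{eq:comp}
\big|(j+1)N_{j+1}-(1+\delta)x_j\big|\leq\sqrt2\,\delta\sum_{l=1}^jA^{l-1}x_{j-l}\,,\qquad0\leq j\leq d\,.
\end{equation}
We claim that
\begin{equation}\label{eq:x}
x_j\leq2m\,\alpha_{j+1}\sqrt V\,,\qquad0\leq j\leq d\,.
\end{equation}
Indeed, if this holds below $j$, the right-hand side of (\ref{eq:comp}) is at most $3mA^{j-1}\sqrt V$. Then (\ref{eq:ind}) gives $x_j\leq(\sqrt2+3/A)\,m\,\alpha_{j+1}\sqrt V$, as required. The case $j=d$ of (\ref{eq:comp}) also gives $N_m\leq\frac{3}{2m}x_d+3\alpha_d\sqrt V$, so that
\begin{equation}\label{eq:top}
N_m^2\leq\frac{9}{2m^2}\,x_d^2+18\,\alpha_d^2V\,.
\end{equation}

For $I$ of length $j$, regard $\Phi_I=\partial_I\phi/j!$ as a function of $z$. By (\ref{eq:xi}), the polynomial $B_j(w)=\sum_I(\LL\Phi_I)w_I$ is the degree $j$ part of
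$$
\sum_y\big(r_y\delta\,\xi_y-\delta^{-1}\partial_y\Phi\big)=-\sum_y\rho_y(\ell_y-1)\,\xi_y\,.
$$
Case (b) of (\ref{eq:ind}) allows us to use (\ref{eq:op}) with $P_y=\rho_y\ell_{y,l}$ and $\Lambda=\sqrt2\alpha_l$. Also $\alpha_l\alpha_{j-l+1}\leq\alpha_j$ for $1\leq l\leq j\leq m$. Thus, by (\ref{eq:x}),
\begin{equation}\label{eq:B}
\|B_j\|\leq\sqrt2\sum_{l=1}^j\alpha_l\,x_{j-l}\leq3m^2\alpha_j\sqrt V\,,\qquad1\leq j\leq m\,.
\end{equation}

\medskip\noindent
\emph{Step 5: a differential inequality.} Let $I=(i_1,\ldots,i_j)$ with $1\leq j\leq m$, and put $\theta=\delta/(1+\delta)$. A jump in coordinate $y$ adds $\delta\xi_{y,I}$ to $\Phi_I$, where $\xi_{y,I}$ is the corresponding coefficient of $\xi_y$. By (\ref{eq:mob}), it multiplies $\rho_I$ by $\omega_y=\prod_l(1-\theta\kappa_{i_ly})$. Expanding the square verifies the identity
\begin{equation}\label{eq:ito}
\LL\Big(\frac{\Phi_I^2}{\rho_I}\Big)=\frac{2\Phi_I\,\LL\Phi_I}{\rho_I}-\frac{\Phi_I^2}{\rho_I}\cdot\frac{\LL\rho_I}{\rho_I}+\sum_yr_y\frac{\big(\delta\xi_{y,I}-(\omega_y-1)\Phi_I\big)^2}{\omega_y\,\rho_I}\,,
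\end{equation}
in which $\LL\rho_I/\rho_I=\sum_yr_y(\omega_y-1+\theta\sum_l\kappa_{i_ly})$.

Let $\sigma_y=\theta\sum_l|\kappa_{i_ly}|$. Our choice of $\delta$ ensures that $\sigma_y\leq1$. Comparing the expansion of $\omega_y$ with that of $e^{\sigma_y}$, we find that
$$
0<\omega_y\leq3\,,\qquad|\omega_y-1|\leq2\sigma_y\,,\qquad\Big|\omega_y-1+\theta\sum_l\kappa_{i_ly}\Big|\leq\sigma_y^2\,.
$$
Moreover, $\sum_yr_y\sigma_y^2\leq\sum_y\rho_y(\sum_l|\kappa_{i_ly}|)^2\leq2m^2$. Use $(s-t)^2\geq s^2/2-t^2$ in the last term of (\ref{eq:ito}), and sum over $I$. With (\ref{eq:ind}) and (\ref{eq:B}), this gives
\begin{equation}\label{eq:diff}
\LL(N_j^2)\geq\frac{x_j^2}{6}-2N_j\|B_j\|-5m^2N_j^2\geq\frac{x_j^2}{6}-20\,m^2\alpha_j^2V\qquad\mbox{on }\Omega\,.
\end{equation}

\medskip\noindent
\emph{Step 6: conclusion.} Apply Dynkin's formula and (\ref{eq:diff}) with $j=d$. By (\ref{eq:ind}) and (\ref{eq:V}),
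$$
\int_0^T\ep[x_d^2(\zeta_t)]\,dt\leq6\Big(\ep[N_d^2(\zeta_T)]+\tfrac12\alpha_d^2V_0\Big)\leq27\,\alpha_d^2V_0\,.
$$
With $j=m$, dropping the term $x_m^2$, we get $N_m^2(\zeta_0)\leq\ep[N_m^2(\zeta_t)]+\frac12\alpha_m^2V_0$ for all $t\leq T$. Averaging over $t\in[0,T]$ and using (\ref{eq:top}),
$$
N_m^2(\zeta_0)\leq(360\cdot27+36)\,\alpha_d^2V_0+\tfrac12\alpha_m^2V_0\leq\tfrac12\big(A^{2d}+\alpha_m^2\big)V_0\,.
$$
Since $g$, the pair and $\zeta_0$ were arbitrary, $M^2\leq\frac12A^{2d}+\frac12\max(M^2,A^{2d})$. As $M$ is finite, $M\leq A^d$, which completes the induction.
\end{proof}

\section{From tilted means to the Poincar\'e inequality}\label{sec:boch}

In this section we prove Lemma \ref{lem:crit}. We assume (\ref{eq:dlc}) throughout.

\subsection{Bochner inequalities}

We begin by smoothing $X$. Fix $\epsilon\in(0,1)$, and let $X'$ be obtained from $X$ by changing each one to a zero independently with probability $\epsilon$. If $\bar g$ is the generating polynomial of $\one-X$, that of $\one-X'$ is
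$$
\prod_i(1-\epsilon+\epsilon z_i)\cdot\bar g\Big(\frac{z_1}{1-\epsilon+\epsilon z_1},\ldots,\frac{z_n}{1-\epsilon+\epsilon z_n}\Big)\,.
$$
This is log-concave, because $\log\bar g$ is concave and non-decreasing and its arguments are concave. So $X'$ satisfies (\ref{eq:dlc}). Since $\pr(X'=0)>0$, this extends by continuity to fields with some zero entries.

Let $Y=X'+\eta$, where the $\eta_i$ are independent of each other and of all else, with $\pr(\eta_i=j)=(1-\epsilon)\epsilon^j$. Let $\nu$ be the mass function of $Y$, extended by zero outside $(\mathbb{Z}^+)^n$. On $(\mathbb{Z}^+)^n$, the ratio of $\nu$ to the mass function of $\eta$ lies between $\pr(X'=0)$ and $\epsilon^{-n}$.

Put $\nabla_i=\sqrt{\lambda_i}\,\Delta_i$, where still $\lambda_i=\ep X_i$. These are commuting bounded operators on $L^2(\nu)$. A \emph{tensor field of order $d$} is a family $(f_I)_{I\in\{1,\ldots,n\}^d}$ of elements of $L^2(\nu)$. In this section $\langle f,f'\rangle=\sum_I\ep[f_I(Y)f'_I(Y)]$, and $\|\cdot\|$ is the associated norm; constant tensors are regarded as tensor fields. The operator $\nabla$ appends a last index, $(\nabla f)_{Ii}=\nabla_if_I$, and its operator norm does not depend on $d$. Its adjoint $\nabla^*$ contracts the last index. We write $\tau$ for the exchange of the last two indices.

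\begin{lemma}\label{lem:b1}
Every tensor field $v$ of order at least one satisfies $\|\nabla^*v\|^2\geq\langle\nabla v,\tau\nabla v\rangle$.
\end{lemma}
\begin{proof}
It suffices to treat order one. The difference of the two sides is then
$$
\sum_{i,j}\big\langle(\nabla_j\nabla_i^*-\nabla_i^*\nabla_j)v_i,v_j\big\rangle\,.
$$
Adding multiples of the identity to the $\nabla_i$ does not change these commutators. After absorbing $\sqrt{\lambda_i}$ into $v_i$, we may therefore replace $\nabla_i$ by the shift $f\mapsto f(\cdot+e_i)$. The adjoint of the shift maps $f$ to $y\mapsto f(y-e_i)\nu(y-e_i)/\nu(y)$. The difference becomes
$$
\sum_y\sum_{i,j}\Gamma_{ij}(y)\,v_i(y-e_i)\,v_j(y-e_j)\,,\qquad\Gamma_{ij}(y)=\frac{\nu(y-e_i)\nu(y-e_j)}{\nu(y)}-\nu(y-e_i-e_j)\,.
$$
For $a\in(\mathbb{Z}^+)^n$ we have $\nu(y-a)=\epsilon^{-\sum_ia_i}\,\nu(y)\,\pr(\eta\geq a\mid Y=y)$. Hence
$$
\frac{\epsilon^2\,\Gamma_{ij}(y)}{\nu(y)}=\II(i=j)\,\pr(\eta_i=1\mid Y=y)-\Cov\big(\II(\eta_i\geq1),\II(\eta_j\geq1)\mid Y=y\big)\,.
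$$
Given $Y=y$, the law of $X'$ is its tilt by the field $z_i=\epsilon^{-1}\II(y_i\geq1)$. The indicator $\II(\eta_i\geq1)$ is then constant unless $y_i=1$, in which case $\eta_i=1-X_i'$. So $\Gamma(y)$ is positive semi-definite, by (\ref{eq:dlc}) for $X'$.
\end{proof}

Let $\GG_d$ be the closed space of symmetric tensor fields $f$ of order $d$ for which $\nabla f$ is also symmetric. Thus $\GG_0=L^2(\nu)$, and $\nabla$ maps $\GG_d$ into $\GG_{d+1}$. Let $P_d$ be the orthogonal projection onto $\GG_d$.

\begin{lemma}\label{lem:onto}
The map $\nabla$ is a bijection, with bounded inverse, from the mean zero elements of $\GG_d$ onto $\GG_{d+1}$.
\end{lemma}
\begin{proof}
Let $f$ be a bounded function of one variable with $f(0)=0$. In $L^2$ of the geometric law, $\|f\|=\sqrt\epsilon\,\|f(\cdot+1)\|\leq\sqrt\epsilon(\|f\|+\|\Delta f\|)$. The geometric law thus has a finite Poincar\'e constant. By tensorisation and comparison of mass functions, $\Var f(Y)\leq C_0\|\nabla f\|^2$ for all bounded $f$ on $(\mathbb{Z}^+)^n$, where $C_0<\infty$ may depend on $X$ and $\epsilon$. By truncation, every $f$ with $\|\nabla f\|<\infty$ lies in $L^2(\nu)$ and obeys the same inequality.

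Now let $u\in\GG_{d+1}$. For each $I$ we have $\nabla_ju_{Ii}=\nabla_iu_{Ij}$. Summation along lattice paths therefore gives a function $f_I$ with $\nabla_if_I=u_{Ii}$ for all $i$. It lies in $L^2(\nu)$, and is unique once centred. By uniqueness $f_I$ is symmetric in $I$, so $f\in\GG_d$.
\end{proof}

The next lemma shows that the Bochner inequality survives projection onto $\GG_d$ with no loss at all. This is what allows us to use it arbitrarily many times.

\begin{lemma}\label{lem:b2}
If $u\in\GG_{d+1}$, then $\|\nabla u\|\leq\|P_d\nabla^*u\|$.
\end{lemma}
\begin{proof}
All tensors in this proof are symmetric in their first $d$ indices. Let $S$ denote symmetrisation over the first $d+1$ indices, and let $\mathcal{B}$ be the space of tensor fields $B$ of order $d+1$ with $SB=0$. A symmetric tensor field $f$ of order $d$ is orthogonal to $\nabla^*\mathcal{B}$ exactly when $\nabla f$ is symmetric. Hence
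$$
\|P_d\nabla^*u\|=\inf_{B\in\mathcal{B}}\|\nabla^*(u+B)\|\,.
$$
In the infimum we may assume that $B$ is orthogonal to $\mathcal{B}\cap\ker\nabla^*$. Since $\nabla u$ is fully symmetric and $S\nabla B=0$, Lemma \ref{lem:b1} gives
$$
\|\nabla^*(u+B)\|^2\geq\|\nabla u\|^2+\langle\nabla B,\tau\nabla B\rangle\,.
$$
It remains to show that the last term is non-negative.

Consider the self-adjoint operator $(1-S)\tau$ on the finite-dimensional space of tensors of order $d+2$ that are annihilated by $S$. Let $Q$ be an eigenvector with eigenvalue $\alpha<0$. Then $\tau Q=\alpha Q+E$, where $E=S\tau Q$. Applying $S\tau$ gives $0=\alpha E+S\tau E$. The full symmetrisation of $E$ is
$$
\frac{E+(d+1)S\tau E}{d+2}\,.
$$
It also equals the full symmetrisation of $Q$, which is zero. Combining the two relations, $(\alpha-\frac1{d+1})E=0$. Thus $E=0$, and so $\tau Q=-Q$.

Finally, let $Q$ be any tensor field of order $d+2$ with $SQ=0$ and $\tau Q=-Q$. Then $\nabla^*Q\in\mathcal{B}$, and $\nabla^*\nabla^*Q=0$ because the $\nabla_i^*$ commute. By our choice of $B$, we have $\langle\nabla B,Q\rangle=0$. So $\nabla B$ has no component in the negative eigenspaces of $(1-S)\tau$, and $\langle\nabla B,\tau\nabla B\rangle\geq0$.
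\end{proof}

\subsection{Proof of Lemma \ref{lem:crit}}

Let $\ep h(X)=0$ and $\ep[h(X)^2]\leq1$, and put $h_0(y)=\ep[h(X)\mid Y=y]$. Given $h_d\in\GG_d$ with mean zero, Lemma \ref{lem:onto} and the Riesz representation theorem give $u_{d+1}\in\GG_{d+1}$ such that
\begin{equation}\label{eq:riesz}
\langle u_{d+1},\nabla f\rangle=\langle h_d,f\rangle\qquad\mbox{for all }f\in\GG_d\,.
\end{equation}
Define $c_{d+1}=\ep u_{d+1}(Y)$ and $h_{d+1}=u_{d+1}-c_{d+1}$. Write $a_d=\|h_d\|^2$, so that $a_0\leq1$. Our goal is to bound $\|u_1\|^2=a_1+\|c_1\|^2$. We use three properties of this sequence.

\medskip\noindent
\emph{The sequence $a_d$ is almost log-convex.} By (\ref{eq:riesz}), $P_d\nabla^*u_{d+1}=h_d$. Lemma \ref{lem:b2} then gives $\|\nabla h_{d+1}\|\leq\|h_d\|$. Since $a_{d+1}=\langle u_{d+2},\nabla h_{d+1}\rangle$, we obtain
\begin{equation}\label{eq:rec}
a_{d+1}^2\leq a_d\big(a_{d+2}+\|c_{d+2}\|^2\big)\,,\qquad d\geq0\,.
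\end{equation}

\medskip\noindent
\emph{The means $c_d$ are Taylor coefficients.} Iterating (\ref{eq:riesz}), for $f\in L^2(\nu)$ we have
\begin{equation}\label{eq:taylor}
\langle h_0,f\rangle=\sum_{j=1}^d\langle c_j,\nabla^jf\rangle+\langle h_d,\nabla^df\rangle\,.
\end{equation}
For small $w\in\mathbb{R}^n$, let
\begin{equation}\label{eq:psi}
\psi_w(y)=\prod_i\big(1+w_i/\sqrt{\lambda_i}\big)^{y_i}\,,\qquad\mbox{so that}\qquad\nabla_i\psi_w=w_i\psi_w\,.
\end{equation}
Write $G(w)=\ep\psi_w(X')$, $H(w)=\ep[h(X)\psi_w(X')]$ and $c_j(w)=\sum_I(c_j)_Iw_I$. Take $f=\psi_w$ in (\ref{eq:taylor}). The last term is $O(|w|^{d+1})$, because $h_d$ has mean zero. Dividing by $\ep\psi_w(Y)$ shows that $\sum_jc_j(w)$ is the Taylor series of $H/G$. But $H(w)/G(w)=\ep_zh(X)$ with $z_i=1+(1-\epsilon)w_i/\sqrt{\lambda_i}$. Since $c_d$ is symmetric, it follows that
\begin{equation}\label{eq:c}
\|c_d\|^2=(1-\epsilon)^{2d}\beta_d(h)\leq K^d\,.
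\end{equation}

\medskip\noindent
\emph{The sequence $a_d$ is $O(K^d)$.} Here the implied constant may depend on everything except $d$. The polynomials $G$ and $H$ have degree at most $n$. Let $G_l$ be the part of $G$ of degree $l$, viewed also as a symmetric tensor. For $d\geq n$, the polynomial $H-G\sum_{j\leq d}c_j$ has no terms of degree at most $d$, so it equals
$$
-\sum_{j\leq d<j+l}c_j(w)\,G_l(w)\,.
$$
Multiplying by $\ep\psi_w(\eta)$ and comparing with (\ref{eq:taylor}), we see that
\begin{equation}\label{eq:crude}
\langle h_d,\nabla^df\rangle=-\sum_{j\leq d<j+l}\big\langle c_j\otimes G_l,\;\ep[\nabla^{j+l}f(\eta)]\big\rangle
\end{equation}
for $f=\psi_w$.

These functions span a dense subspace of $L^2(\nu)$. Indeed, for $f\in L^2(\nu)$ the series $\sum_yf(y)\nu(y)\prod_iz_i^{y_i}$ converges when all $|z_i|<\epsilon^{-1/2}$, and if it vanishes for real $z$ near $\one$ then $f=0$. Both sides of (\ref{eq:crude}) are continuous in $f$, so the identity holds for all $f\in L^2(\nu)$.

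The sum in (\ref{eq:crude}) has at most $n^2$ terms, each with $1\leq j+l-d\leq n$. The operator $\nabla$ is bounded, and the law of $\eta$ is at most a constant times $\nu$. By (\ref{eq:c}), the sum is therefore $O(K^{d/2})\|\nabla^df\|$. Lemma \ref{lem:onto} lets us choose $f$ with $\nabla^df=h_d$, and so $a_d=O(K^d)$.

\medskip
We now combine these properties. Suppose that $a_1\geq3K$. Then $a_0>0$, and $s_1=a_1/a_0\geq3K$. We claim that $s_d=a_d/a_{d-1}\geq2K$ for all $d\geq1$. If this holds up to $d$, then $a_j\geq3K(2K)^{j-1}$ for $1\leq j\leq d$. By (\ref{eq:rec}) and (\ref{eq:c}), $s_{j+1}\geq s_j-K^{j+1}/a_j$ for these $j$. Hence
$$
s_{d+1}\geq3K-\frac K3\sum_{j\geq1}2^{1-j}>2K\,,
$$
proving the claim. But then $a_d\geq(2K)^d$ for all $d\geq1$, which contradicts $a_d=O(K^d)$. So $a_1<3K$, and $\|u_1\|^2\leq4K$.

Finally, given $F:\{0,1\}^n\to\mathbb{R}$, put $f(y)=F(y\wedge\one)$. By (\ref{eq:riesz}),
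$$
\big(\ep[h(X)f(Y)]\big)^2=\langle u_1,\nabla f\rangle^2\leq4K\sum_i\lambda_i\,\ep[\Delta_if(Y)^2]\,.
$$
As $\epsilon\to0$ we have $\pr(Y=X)\to1$. Since $f$ is bounded and $\Delta_if(X)=D_iF(X)$, we obtain
$$
\big(\ep[h(X)F(X)]\big)^2\leq4K\sum_i\lambda_i\,\ep[D_iF(X)^2]\,.
$$
The supremum of the left-hand side over $h$ is $\Var F(X)$. \qed

\appendix

\section{Proof of Lemma \ref{lem:tilt}(ii)}\label{sec:mono}

Here $\nu$ denotes the mass function of $U$, extended by zero outside $\{0,1\}^n$. We first show that (\ref{eq:lc}) implies
\begin{equation}\label{eq:glauber}
\Var f(U)\leq\mathcal{E}(f)\,,\qquad\mbox{where}\quad\mathcal{E}(f)=\sum_{u\in(\mathbb{Z}^+)^n}\sum_i\nu(u+e_i)\,\Delta_if(u)^2\,.
\end{equation}
Inequalities of this type are known (compare \cite{alov24,cw26}); we include a short proof by the method of \cite{bcdp06}.

The generating polynomial $g((\one+z)/2)$ of $U$ is log-concave. Let $\nu(u)>0$. The derivative of this polynomial with respect to the variables $z_i$ with $u_i=1$ is also log-concave, as we see by dividing by these variables and sending them to infinity. Its Hessian at the origin gives
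\begin{equation}\label{eq:ulc}
\sum_{i,j}\nu(u+e_i+e_j)\,a_ia_j\leq\frac{1}{\nu(u)}\Big(\sum_i\nu(u+e_i)\,a_i\Big)^2\,,\qquad a\in\mathbb{R}^n\,.
\end{equation}
The form $\mathcal{E}$ is the Dirichlet form of the reversible generator $L=L_+-L_-$, where
$$
L_+f(u)=\sum_i\frac{\nu(u+e_i)}{\nu(u)}\Delta_if(u)\,,\qquad L_-f(u)=\sum_iu_i\,\Delta_if(u-e_i)\,.
$$
This chain is irreducible, since the support of $\nu$ is a decreasing set. Write $\sum'$ for summation over $u,i,j$ with weight $\nu(u+e_i+e_j)$. Then (\ref{eq:ulc}) and two changes of variable give
\begin{align*}
\ep[L_+f(U)^2]&\geq{\sum}'\,\Delta_if(u)\,\Delta_jf(u)\,,\\
\ep[L_+f(U)\,L_-f(U)]&={\sum}'\,\Delta_if(u+e_j)\,\Delta_jf(u)\,,\\
\ep[L_-f(U)^2]&=\mathcal{E}(f)+{\sum}'\,\Delta_if(u+e_j)\,\Delta_jf(u+e_i)\,.
\end{align*}
Hence $\ep[Lf(U)^2]\geq\mathcal{E}(f)+\sum'(\Delta_i\Delta_jf(u))^2\geq\mathcal{E}(f)$. Every non-zero eigenvalue of $-L$ is therefore at least $1$, which proves (\ref{eq:glauber}).

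Now $\nu(u)=\sum_{x\geq u}\pr(X=x)2^{-\sum_ix_i}$, so $\nu(u+e_i)/\nu(u)=\pr(X_i=1\mid U=u)$ when $u_i=0$. With $\nabla_i=\sqrt{\lambda_i}\,\Delta_i$, (\ref{eq:mono}) and (\ref{eq:glauber}) give
\begin{equation}\label{eq:thin}
\Var f(U)\leq p^{-1}\sum_i\ep[\nabla_if(U)^2]\,.
\end{equation}
Let $\psi_w$ be as in (\ref{eq:psi}), and expand
$$
\frac{\psi_w(x)}{\ep\psi_w(U)}=\sum_{d\geq0}\langle A_d(x),w^{\otimes d}\rangle\,,
$$
where the tensors $A_d(x)$ are symmetric and the inner product is Euclidean. Then $A_0=1$, and $\ep A_d(U)=0$ for $d\geq1$. If $Q$ is a symmetric tensor of order $d$, then $\nabla_i\langle Q,A_d\rangle=\langle Q_{\cdot\,i},A_{d-1}\rangle$. Applying (\ref{eq:thin}) $d$ times, we get $\ep[\langle Q,A_d(U)\rangle^2]\leq p^{-d}\|Q\|^2$.

Since $\ep[\psi_w(U)\mid X]=\psi_{w/2}(X)$, the tensor $Q=\ep[h(X)A_d(U)]$ satisfies $\|Q\|^2=4^{-d}\beta_d(h)$. By the Cauchy--Schwarz inequality,
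$$
\|Q\|^2=\ep\big[h(X)\langle Q,A_d(U)\rangle\big]\leq p^{-d/2}\|Q\|\,,
$$
and so $\beta_d(h)\leq(4/p)^d$. \qed

\begin{thebibliography}{99}

\bibitem{ad20} N. Anari and M. Derezi\'nski (2020). Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. \emph{Proc. 61st IEEE FOCS}.

\bibitem{alov24} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant (2024). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Ann. of Math.} {\bf 199}.

\bibitem{alv22} N. Anari, Y. P. Liu and T.-D. Vuong (2022). Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. arXiv:2204.02570.

\bibitem{aov21} N. Anari, S. Oveis Gharan and C. Vinzant (2021). Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids. \emph{Duke Math. J.} {\bf 170}.

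\bibitem{bbl09} J. Borcea, P. Br\"and\'en and T. M. Liggett (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} {\bf 22}.

\bibitem{bcdp06} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} {\bf 232}.

\bibitem{bh20} P. Br\"and\'en and J. Huh (2020). Lorentzian polynomials. \emph{Ann. of Math.} {\bf 192}.

\bibitem{ccsw22} Y. Chen, S. Chewi, A. Salim and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. \emph{Proc. 35th COLT}.

\bibitem{ce22} Y. Chen and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. 63rd IEEE FOCS}.

\bibitem{cw26} Z. Chen and S. Wang (2026). High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

\bibitem{cgm21} M. Cryan, H. Guo and G. Mousa (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Ann. Probab.} {\bf 49}.

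\bibitem{dj13} F. Daly and O. Johnson (2013). Bounds on the Poincar\'e constant under negative dependence. \emph{Statist. Probab. Lett.} {\bf 83}.

\bibitem{dj18} F. Daly and O. Johnson (2018). Relaxation of monotone coupling conditions: Poisson approximation and beyond. \emph{J. Appl. Probab.} {\bf 55}.

\bibitem{e13} R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} {\bf 23}.

\bibitem{hs23} J. Hermon and J. Salez (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. \emph{Ann. Appl. Probab.} {\bf 33}.

\bibitem{kls95} R. Kannan, L. Lov\'asz and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} {\bf 13}.

\bibitem{k85} C. A. J. Klaassen (1985). On an inequality of Chernoff. \emph{Ann. Probab.} {\bf 13}.

\bibitem{sw75} P. D. Seymour and D. J. A. Welsh (1975). Combinatorial applications of an inequality from statistical mechanics. \emph{Math. Proc. Cambridge Philos. Soc.} {\bf 77}.

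\bibitem{kls26} Z. Song and X. Zhang; P. Bizeul, B. Klartag and J. Lehec; K. Balasubramanian and S. Kasiviswanathan (2026). Three preprints on the Kannan--Lov\'asz--Simonovits problem. (Cited from memory, for attribution of ideas only; bibliographic details not verified.)

\end{thebibliography}

\end{document}
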